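# Ceteris Paribus Preference Elicitation without Transparency: Optimal Predictive Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract**

A CP-network describes preferences over many variables by small local tables. Dimopoulos, Michael and Athienitou showed that acyclic CP-networks of bounded in-degree can be learned from *transparent* pairwise comparisons. They also showed that, without transparency, fitting the data exactly is NP-hard for in-degree two.

We determine how accurately CP-networks can be learned when transparency is dropped. Fix any in-degree bound $k\ge1$ for the target. Suppose that compared outcomes differ on at most $d\ge2$ of the $n$ binary variables, and let $\rho=\min\{1,d/\log n\}$. We give a polynomial-time algorithm that returns an acyclic CP-network with prediction error $O(\rho\log(2/\rho))$. We prove that this is optimal up to a constant factor unless NP = RP, even if the target is a directed path and the learner may return any acyclic CP-network. We also show that exact fitting is NP-hard already for in-degree one.

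## 1 Introduction

A system that acts for a user needs a model of what the user prefers, and often has to infer it from observed choices. When the alternatives are described by many variables, the model must also be compact. CP-networks (CP-nets) [Boutilier *et al.*, 2004] achieve this by stating which value of each variable is preferred, all else being equal, given the values of a few parent variables.

The work closest to ours is that of Dimopoulos *et al.* [2009], who study how to find an acyclic CP-net that entails observed comparisons $o\succ o'$. They prove this NP-hard for every fixed in-degree bound $k\ge2$. Their theorem holds even when compared outcomes differ on at most two variables, and when a fitting net, if there is one, can be chosen of in-degree two. They then obtain a PAC-learner by assuming that the comparisons are *transparent*: each change of a variable is justified by the values of its parents in $o$ or in $o'$.

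Michael and Papageorgiou [2013] evaluate that learner experimentally. Other studies treat nets without edges [Lang and Mengin, 2009], learning with queries [Koriche and Zanuttini, 2010], and information complexity [Chevaleyre *et al.*, 2010; Alanazi *et al.*, 2020]. To our knowledge, two questions have remained open. One is whether exact fitting is tractable for in-degree one. The other is what error an efficient learner of CP-nets can guarantee without transparency.

We answer both. Call the number of variables on which two compared outcomes differ the *width* of the comparison. Our main result, Theorem 4, concerns targets of fixed in-degree $k\ge1$ over $n$ binary variables and comparisons of width at most $d\ge2$. Unless NP = RP, the least error that a polynomial-time learner of acyclic CP-nets can guarantee is

$$\Theta\big(\rho\log(2/\rho)\big),\qquad\text{where }\rho=\min\{1,\,d/\log n\}.$$

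Vanishing error is therefore attainable exactly when $d=o(\log n)$. At width two, the setting of the earlier hardness theorem, the optimal error is $\Theta(\log\log n/\log n)$. For fixed width we obtain an approximation scheme, and we determine its optimal dependence on the error. All our lower bounds hold for targets that are directed paths. In particular, exact fitting is NP-hard for in-degree one.

## 2 CP-networks

Let $\mathcal V$ be a set of $n$ variables with domain $\{0,1\}$. An *outcome* $o$ assigns a value to every variable, and $o[U]$ is its restriction to $U$. A *comparison* $o\succ o'$ is an ordered pair of distinct outcomes. We write it as $\langle o;F\rangle$ if $F$ is the set of variables on which they differ, so its width is $|F|$. Logarithms written $\log$ have base 2.

**Definition 1.** *A **CP-net** $N$ consists of a directed graph on $\mathcal V$ and a table for each variable $X$. The table gives the preferred value of $X$ under every assignment to its parents $\mathrm{Pa}_N(X)$.*

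All CP-nets in this paper are acyclic. The class of those with in-degree at most $k$ is $\mathcal N_k$.

**Definition 2.** *A **worsening flip** changes one variable from its currently preferred value to the other value. $N$ **entails** $o\succ o'$ if a sequence of worsening flips leads from $o$ to $o'$.*

This is equivalent to requiring $o\succ o'$ in every ranking that satisfies $N$ [Boutilier *et al.*, 2004]. The entailment is *transparent* if, for every $X$ on which the outcomes differ, $o[X]$ is preferred under $o[\mathrm{Pa}_N(X)]$ or under $o'[\mathrm{Pa}_N(X)]$.

We need two known facts, whose short proofs we include. The first is from [Boutilier *et al.*, 2004]. The second is a case of the analysis of tree-structured nets in [Bigot *et al.*, 2013].

**Lemma 1.** *Suppose $N$ entails $o\succ o'$. Let $X$ be the first variable, in a topological order of $N$, on which the outcomes differ. Then $o[X]$ is preferred under $o[\mathrm{Pa}_N(X)]$.*

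*Proof.* In a worsening sequence, consider the topologically first variable that is ever flipped. Its parents never change, so it is flipped exactly once. It is therefore $X$. □

The *chain* $Z_1,\dots,Z_n$ is the net in $\mathcal N_1$ in which $Z_1$ prefers 1, and every other $Z_i$ prefers the value of its only parent $Z_{i-1}$.

**Lemma 2.** *Let $o\succ o'$ be a comparison, and put $o[Z_0]=1$ and $x_0=0$. Suppose that integer **counts** $x_1,\dots,x_n\ge0$ satisfy the following conditions:*

- *$x_i$ is odd exactly when $o[Z_i]\ne o'[Z_i]$;*
- *$x_i\le x_{i-1}+1$ if $o[Z_i]=o[Z_{i-1}]$, and $x_i\le x_{i-1}$ otherwise.*

*Then the chain entails $o\succ o'$.*

*Proof.* We insert the flips of $Z_1,Z_2,\dots$ in turn. The $x_{i-1}$ flips of $Z_{i-1}$ divide the sequence into $x_{i-1}+1$ phases. We can flip $Z_i$ once per phase, starting in the first phase if $o[Z_i]=o[Z_{i-1}]$ and in the second otherwise. We stop after $x_i$ flips. □

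## 3 Learning by Fitting Most of the Data

A class $\mathcal N$ is *consistent-learnable by* a class $\mathcal H$ if, given comparisons entailed by some $N\in\mathcal N$, one can find in polynomial time a net in $\mathcal H$ that entails them all. We first show that this fails even when only the order of a chain is unknown.

**Theorem 1 (Hardness of Exact Fitting).** *Given a set $\mathcal P$ of comparisons of width at most two, it is NP-hard to distinguish the case that a chain entails $\mathcal P$ from the case that no acyclic CP-net entails $\mathcal P$.*

The reduction is used again in Section 5, so we present it through three lemmas.

**The variables.** Let $\varphi$ be a CNF formula over $v_1,\dots,v_\nu$ with $\mu$ clauses, each having three literals on distinct variables. By repeatedly deleting clauses that contain a pure literal, we may assume that every $v_i$ occurs with both signs. We also assume $\mu\ge4$.

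Introduce a *token* $t_s$, $1\le s\le3\mu$, for each occurrence of a literal. The tokens of a literal are ordered by index. The set $\mathcal V$ consists of the tokens and

$$e_0,\dots,e_\nu,\qquad a_1,\dots,a_\mu,\qquad b_0,\dots,b_\mu,\qquad g_1,\dots,g_{3\mu}.$$

Since $\nu\le3\mu/2$, we have $8\mu\le n\le10\mu$. Each $Y\in\mathcal V$ has a list $L(Y)$ of possible predecessors.

| $Y$ | $L(Y)$ |
|---|---|
| $e_0$ | empty |
| $e_i$, $i\ge1$ | the last token of $v_i$ and the last token of $\neg v_i$ |
| $b_0$ | $e_\nu$ |
| $a_j$ | $b_{j-1}$ |
| $b_j$, $j\ge1$ | the three tokens of clause $j$ |
| $g_1$ | $b_\mu$ |
| $g_s$, $s\ge2$ | $g_{s-1},\ t_{s-1}$ |
| $t_s$, a token of clause $j$ | $t_s^-,\ a_j,\ g_s$ |

Here $t_s^-$ is the previous token of the same literal, or $e_{i-1}$ if $t_s$ is the first token of $v_i$ or of $\neg v_i$. Every list has at most three members, and $a_j$ appears only in the lists of the tokens of clause $j$.

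**The comparisons.** Let $\mathbf 1$ be the all-ones outcome, and let $\mathbf 0_A$ be the outcome that is 0 exactly on $A$. A *test* consists of two comparisons, and a net *passes* it if it entails both.

- The *list test* of $Y\ne e_0$ consists of $\langle\mathbf 1;\{Y\}\rangle$ and $\langle\mathbf 0_{L(Y)\cup\{Y\}};\{Y\}\rangle$.
- The *order test* $(X,Y)$ consists of $\langle\mathbf 1;\{X,Y\}\rangle$ and $\langle\mathbf 0_{\{Y\}};\{X,Y\}\rangle$. We use it for the pairs $(e_i,b_0)$ with $i\ge1$, $(b_0,a_j)$, and $(b_0,g_s)$.

There are at most $2n$ of these tests. For every outcome $z$ we also define the following comparisons.

- $\mathrm{swap}(Y,z)=\langle o;\{Y\}\rangle$, where $o$ is $z$ with $L(Y)\cup\{Y\}$ set to 1.
- $\mathrm{trade}(j,z)=\langle o;\{a_j,b_j\}\rangle$, where $o$ is $z$ with $b_{j-1}$, $a_j$ and the tokens of clause $j$ set to 1, and with $b_j$ set to 0.

Given a satisfying assignment $\alpha$ of $\varphi$, define a chain $N_\alpha$ by listing the variables as follows.

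1. List $e_0$. Then, for $i=1,\dots,\nu$, list the tokens of the false literal on $v_i$ in order, followed by $e_i$.
2. List $b_0$. Then, for $j=1,\dots,\mu$, list $a_j$, one token of clause $j$ whose literal is true, and $b_j$.
3. For $s=1,\dots,3\mu$, list $g_s$, followed by $t_s$ if it is not yet listed.

**Lemma 3.** *$N_\alpha$ passes all list and order tests, and entails all swaps and trades.*

*Proof.* The predecessor of every $Y\ne e_0$ belongs to $L(Y)$. This proves the claim for list tests and swaps. For the rest we apply Lemma 2, with all unspecified counts equal to 0.

In an order test $(X,Y)$, the variable $X$ precedes $Y$. Give count 1 to $X$ and $Y$, and count 2 to the variables between them. In $\mathrm{trade}(j,z)$, give counts $1,2,1$ to $a_j$, the token after it, and $b_j$. In both cases, wherever the count increases, the variable and its predecessor are both 1 in the first outcome. □

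Now let $h$ be any acyclic CP-net on $\mathcal V$, and fix a topological order of $h$. Lemma 1 has two immediate consequences:

- If $h$ passes the list test of $Y$, then some member of $L(Y)$ precedes $Y$.
- If $h$ passes the order test $(X,Y)$, then $X$ precedes $Y$.

Otherwise, in either case, $Y$ would prefer both of its values under the same assignment to its parents.

Let $\alpha_h$ make $v_i$ true exactly when all tokens of $\neg v_i$ precede $b_0$. Call clause $j$ *open* if none of its tokens comes after $a_j$ and before $b_j$. The *tests of $v_i$* are the list test of $e_i$, the order test $(e_i,b_0)$, and three tests for every token $t_s$ of $v_i$ or $\neg v_i$. These three are the list test of $t_s$ and the order tests $(b_0,g_s)$ and $(b_0,a_j)$, where $j$ is the clause of $t_s$.

**Lemma 4.** *If $h$ passes the tests of the three variables of clause $j$, and the clause is not open, then $\alpha_h$ satisfies it.*

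*Proof.* Some token $t$ of the clause follows $a_j$, and hence follows $b_0$. Let $v_i$ be its variable. The last token of some literal $\ell\in\{v_i,\neg v_i\}$ precedes $e_i$, and hence precedes $b_0$.

Suppose a token $t_s$ of $\ell$ precedes $b_0$. Some member of $L(t_s)$ precedes $t_s$. It must be $t_s^-$, since the other two members follow $b_0$. By induction, all tokens of $\ell$ precede $b_0$.

Thus $t$ belongs to the opposite literal. If $\ell=\neg v_i$, then $\alpha_h$ makes $v_i$ true. If $\ell=v_i$, then $t$ shows that $\alpha_h$ makes $v_i$ false. Either way the literal of $t$ is true. □

For a clause $j$, define

$$C_j=\{b_j\}\cup\{Y: a_j\in\mathrm{Pa}_h(Y)\text{ and }Y\text{ precedes }b_j\},\qquad A_j=\{a_j,b_{j-1}\}\cup\bigcup_{Y\in C_j}L(Y).$$

**Lemma 5.** *Let clause $j$ be open, let $z$ be 1 on $A_j$, and let $z'$ be $z$ with $a_j$ set to 0. If $h$ entails $\mathrm{trade}(j,z)$, then for some $Y\in C_j$ it fails to entail $\mathrm{swap}(Y,z)$ or fails to entail $\mathrm{swap}(Y,z')$.*

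*Proof.* Take a worsening sequence for the trade. It starts from $z$ with $b_j$ set to 0. Among the flipped variables other than $a_j$, let $Y$ be the topologically first. Then $Y$ equals or precedes $b_j$, and its parents other than $a_j$ have their values in $z$ throughout.

If $Y\ne b_j$, then $Y$ is flipped in both directions, so $a_j$ must be one of its parents. Hence $Y\in C_j$, and $Y$ lies between $a_j$ and $b_j$. As the clause is open, $Y$ is not one of its tokens.

So, whether or not $Y=b_j$, we have $Y\in C_j$ and $a_j\notin L(Y)$, and at some step $Y$ is flipped from 0 to 1. Therefore $h$ prefers $Y=0$ under the parent values in $z$ or those in $z'$. Both outcomes are 1 on $L(Y)$, so the corresponding swap has the same parent values. By Lemma 1 it is not entailed. □

*Proof of Theorem 1.* Let $\mathcal P$ contain the list and order tests, and all comparisons $\mathrm{trade}(j,\mathbf 1)$, $\mathrm{swap}(Y,\mathbf 1)$ and $\mathrm{swap}(Y,\mathbf 0_{\{a_j\}})$. If $\varphi$ is satisfiable, Lemma 3 gives a chain that entails $\mathcal P$. If an acyclic net $h$ entails $\mathcal P$, then no clause is open by Lemma 5, and $\alpha_h$ satisfies $\varphi$ by Lemma 4. □

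**Corollary 1.** *Unless P = NP, the class $\mathcal N_1$ is not consistent-learnable by any class of acyclic CP-nets.*

We next give an algorithm that fits most of the data. By Lemma 1, the first differing variable of a comparison must move in the right direction. We build nets in which this is nearly sufficient. When that variable flips, a small bank of other variables can visit rare states and then return. In these rare states the later variables can be flipped as needed. Borrowing variables and restoring their values is reminiscent of catalytic computation [Buhrman *et al.*, 2014].

**Definition 3 (Layered CP-Net).** *Fix $m\ge4$, a **mask** $\omega\in\{0,1\}^m$, and a partition of the variables into sets $D_1,B_1,\dots,D_s,B_s,D_{s+1}$. Each **bank** $B_i$ is an ordered set of $m$ variables. Put $B_0=B_{s+1}=\emptyset$, and call $D_i\cup B_i$ **layer** $i$.*

*The **weight** of a bank is the Hamming distance between its values and $\omega$. A bank is **extreme** if its weight is $0$, $1$, $m-1$ or $m$. By convention $B_0$ is never extreme. Each $X\in D_i$ has a **default rule**, which is a Boolean function of variables in earlier layers. The tables are as follows.*

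- *The parents of $X\in D_i$ are $B_{i-1}$ and the arguments of its default rule. If $B_{i-1}$ is extreme, $X$ prefers the weight of $B_{i-1}$ modulo 2. Otherwise it prefers the value of its default rule.*
- *The parents of a variable in $B_i$ are $D_i\cup B_{i-1}$. It prefers its bit of $\omega$ if the sum of their values is even, and the opposite bit otherwise.*

*The net **covers** $o\succ o'$ if there are $i\le s$ and $X\in D_i$ such that:*

1. *$X$ is the only variable in layers $1,\dots,i$ on which $o$ and $o'$ differ;*
2. *the default rule of $X$ has value $o[X]$ at $o$;*
3. *neither $B_{i-1}$ nor $B_i$ is extreme in $o$.*

**Example 1.** *Let $D_1=\{X\}$, $D_2=\{Y\}$ and $\omega=0000$, and let both default rules be the constant 1. Writing outcomes as $X|B_1|Y$, we have the worsening sequence*

$$1|0011|0\to1|0001|0\to1|0000|0\to1|0000|1\to0|0000|1\to0|0001|1\to0|0011|1.$$

*The net also entails $x|0011|1\succ x|0011|0$ for both values of $x$. No CP-net entails these three comparisons transparently.*

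The algorithm receives a multiset $\mathcal P$ of comparisons. Its first procedure finds the default rules. This is the greedy method for conditionally lexicographic preferences of [Booth *et al.*, 2010], with a bound on the number of conditions.

> **Algorithm 1** $order(\mathcal V,\mathcal P,k)$
>
> Start with an empty sequence of variables. While some variable is unplaced:
>
> 1. Find an unplaced variable $X$, a set $U_X$ of at most $k$ placed variables, and a function $f_X$ with the following property: $o[X]=f_X(o[U_X])$ for every $o\succ o'$ in $\mathcal P$ whose outcomes agree on all placed variables and differ on $X$.
> 2. Append $X$ to the sequence.

The *leader* of a comparison is its first differing variable in this sequence. The *load* of a variable $Y$ is the number of comparisons whose leader $X$ satisfies $Y\in\{X\}\cup U_X$.

There are too few variables to give each leader a bank of its own. The main procedure therefore rearranges the sequence into wide layers whose members share a bank. It does so by deleting one digit from each position, as in the depth-reduction argument of Valiant [1977].

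> **Algorithm 2** $fit(\mathcal V,\mathcal P,k,r)$, for an integer $r\ge3$
>
> 1. Put $R=2^r$, $m=2r$ and $q=\lfloor\log n/(2r)\rfloor$. If $q=0$, return any net without edges.
> 2. Run $order(\mathcal V,\mathcal P,k)$.
> 3. Set aside the $n\bmod R^q$ variables of least load. They form the last layer $D_{s+1}$. Number the others $0,1,2,\dots$ in the order found.
> 4. For each $j\in\{0,\dots,q-1\}$, $c\in\{0,\dots,R-1\}$ and $\omega\in\{0,1\}^m$, build a layered net with mask $\omega$ as follows.
>    - Write each number as $(p_2R+p_1)R^j+p_0$, with $0\le p_1<R$ and $0\le p_0<R^j$.
>    - Variables with the same pair $(p_2,p_0)$ form a layer. Order these layers lexicographically.
>    - The bank of such a layer consists of its variables with $(p_1-c)\bmod R<m$, in numerical order.
>    - The default rule of a variable $X$ outside the banks is $f_X$ if $U_X$ lies in earlier layers, and the constant 1 otherwise.
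> 5. Return the net that covers the most comparisons of $\mathcal P$.

The number of variables not set aside is a multiple of $R^q$. Hence every layer other than the last has exactly $R$ variables, of which $m<R$ form its bank.

## 4 Properties of the Learning Algorithm

We show that covered comparisons are entailed, and then that most comparisons are covered.

**Theorem 2 (Soundness of Algorithm $fit$).** *A layered CP-net is acyclic and entails every comparison that it covers.*

*Proof.* All edges go forward in the order $D_1,B_1,D_2,B_2,\dots$, so the net is acyclic.

To *sweep* a bank is to flip, one at a time, all its variables that have their preferred value, while its parents stay fixed. Depending on the parity of the parents, a sweep moves the weight in unit steps to $0$ or to $m$. If one parent then flips, every variable of the bank has its preferred value. The bank can then reach any assignment by worsening flips.

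Let $o\succ o'$ be covered, with $i$ and $X$ as in Definition 3. We prove the following by induction on $l=i,\dots,s$:

> There is a worsening sequence from $o$ to $o'$, both restricted to layers $1,\dots,l$, in which $B_l$ makes at least two flips and takes extreme weights of both parities.

For $l=i$, sweep $B_i$, flip $X$, and return $B_i$ to its initial assignment. The flip of $X$ is worsening, because $B_{i-1}$ is not extreme and the default rule gives $o[X]$. Since $B_i$ is not extreme initially, its sweep makes at least two flips and ends with weights $1,0$ or $m-1,m$.

Suppose the sequence exists for $l$. Inserting flips of later variables leaves its flips worsening. For each $Y\in D_{l+1}$ with $o[Y]\ne o'[Y]$, insert one flip of $Y$ at a moment when $B_l$ has an extreme weight congruent to $o[Y]$ modulo 2. This flip is worsening.

If $l<s$, it remains to move $B_{l+1}$. Its parents include $B_l$, so they now flip at least twice. Sweep $B_{l+1}$ before the first parent flip, and again between the first and the second. Immediately after the second, move it to $o'[B_{l+1}]$. The second sweep passes through all weights, which completes the induction.

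For $l=s$, inserting the flips of $D_{s+1}$ as above gives a worsening sequence from $o$ to $o'$. □

**Theorem 3 (Approximate Completeness of Algorithm $fit$).** *Let $\mathcal P$ be a multiset of comparisons of average width at most $d$, all entailed by some $N\in\mathcal N_k$. Put $K=\max\{2^r,k+2r\}$. Then $fit(\mathcal V,\mathcal P,k,r)$ runs in time $poly(|\mathcal P|,n^{k+1},2^K)$. It returns a net in $\mathcal N_K$ that entails all of $\mathcal P$ except a fraction of at most*

$$4r\left(\frac{2k+d}{\log n}+2^{-r}\right).$$

*Proof.* If $q=0$ the bound exceeds 1, so assume $q\ge1$.

Algorithm 1 never gets stuck. Let $X$ be the first unplaced variable in a topological order of $N$. All variables before it in that order are placed, so by Lemma 1 its parent set and table in $N$ are a valid choice. A valid choice is found by trying all pairs $(X,U_X)$ and checking that the required values of $f_X$ do not conflict.

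Algorithm 2 builds $qR^3$ nets. Bank variables have at most $R$ parents, and the other variables have at most $k+m$. This gives the bounds on time and in-degree.

The loads sum to at most $(k+1)|\mathcal P|$, and fewer than $R^q\le\sqrt n$ variables are set aside. Hence the comparisons whose leader $X$ has a member of $\{X\}\cup U_X$ set aside form a fraction of at most $(k+1)/\sqrt n\le(k+1)/q$.

Fix any other comparison, with leader $X$ and width $d'$. Choose $j,c,\omega$ uniformly and independently.

Consider two numbers $p<p'$ and the most significant base-$R$ digit in which they differ, counting digits from 0. If it is higher than digit $j$, then $p_2<p_2'$. If it is lower, then $p_2=p_2'$ and $p_0<p_0'$. So $p$ lies in an earlier layer than $p'$ for all but at most one value of $j$.

It follows that, except with probability $(k+d'-1)/q$, the set $U_X$ lies in layers before that of $X$, and all other differing variables lie in layers after it. Differing variables that were set aside cause no difficulty, as they are in the last layer.

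The probability that $X$ belongs to a bank is $m/R$. Given $j$ and $c$, each of the two relevant banks is extreme with probability at most $2(m+1)/2^m$. If none of these events occurs, the comparison is covered. The expected fraction of uncovered comparisons is therefore at most

$$\frac{2k+d}{q}+\frac{2r}{R}+\frac{8r+4}{R^2}\le\frac{4r(2k+d)}{\log n}+\frac{4r}{R},$$

where we used $q\ge\log n/(4r)$ and $R\ge8$. The returned net does at least as well as this average, and Theorem 2 applies. □

The whole loss comes from having to find the banks among the given variables. If extra variables are allowed, no restriction on the comparisons is needed.

**Corollary 2 (Fitting with Auxiliary Variables).** *Fix $k\ge1$. Extend every outcome by the same $4n$ auxiliary bits $0011\,0011\cdots0011$. Given any comparisons entailed by a net in $\mathcal N_k$, one can find in polynomial time an acyclic CP-net of in-degree at most $k+4$ that entails all the extended comparisons.*

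*Proof.* Let Algorithm 1 return $X_1,\dots,X_n$. Put $D_i=\{X_i\}$, with default rule $f_{X_i}$, and $D_{n+1}=\emptyset$. Let $B_i$ be the $i$-th group of four auxiliary variables, and let $\omega=0000$. Every extended comparison is covered. □

## 5 Learning with Optimal Predictive Guarantees

We now turn to unseen comparisons. We use the PAC model [Valiant, 1984] in the form adopted by Dimopoulos *et al.* [2009], but allow the attainable error to depend on $n$. Hypotheses have no auxiliary variables.

**Definition 4 (Learning with Error $\varepsilon$).** *For a distribution $\mathcal D$ on comparisons, let $\mathrm{err}(h)$ be the probability that $h$ does not entail a comparison drawn from $\mathcal D$. An algorithm **learns $\mathcal N$ by $\mathcal H$ with error $\varepsilon$ at width $d$** if the following holds for every $N\in\mathcal N$, every $\mathcal D$ supported on comparisons of width at most $d$ entailed by $N$, and every $\delta\in(0,1)$. Given $\delta$ and independent draws from $\mathcal D$, with probability at least $1-\delta$ the algorithm returns $h\in\mathcal H$ with $\mathrm{err}(h)\le\varepsilon$.*

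**Theorem 4 (Optimal Error without Transparency).** *Fix $k\ge1$. Let $d=d(n)$ be computable in time $poly(n)$, with $2\le d\le n$, and put $\rho=\min\{1,d/\log n\}$.*

*(i) $\mathcal N_k$ is learnable at width $d$ with error $13(k+2)\,\rho\log(2/\rho)$, in time $poly(n,\log(1/\delta))$, by acyclic CP-nets of in-degree $k+O(1/\rho)$.*

*(ii) There is an absolute constant $c_0>0$ such that, unless NP = RP, no algorithm running in time $poly(n,1/\delta)$ learns chains by acyclic CP-nets with error $c_0\,\rho\log(2/\rho)$ at width $d$.*

We use a standard sampling bound. Counting parent sets and tables gives $\log|\mathcal N_K|\le n(n+2^K)$. By Hoeffding's inequality and a union bound, a sample of size

$$O\big(\xi^{-2}\,(n(n+2^K)+\log(1/\delta))\big)\tag{1}$$

estimates the error of every net in $\mathcal N_K$ within $\xi$, with probability at least $1-\delta$.

*Proof of Theorem 4(i).* The claim is trivial if $\rho=1$. Otherwise put $r=\max\{3,\lceil\log(1/\rho)\rceil\}$. Then

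$$2^{-r}\le\rho,\qquad r\le3\log(2/\rho),\qquad 2^r\le\max\{8,2/\rho\}\le\max\{8,\log n\}.$$

In Theorem 3 we thus have $K\le k+2^r$ and $2^K=O(n)$. Draw a sample of size (1) with $\xi=\rho$ and run $fit$, which takes polynomial time. Since $2k+d\le(k+1)d$, the error on the sample is at most $4r(k+2)\rho\le12(k+2)\rho\log(2/\rho)$. Adding $\xi$ gives the claim. □

For part (ii) we make the reduction of Section 3 robust. A hypothesis could escape Lemma 5 cheaply by placing many variables between $a_j$ and $b_j$. The next lemma shows that doing so for many $j$ forces many inversions among $a_1,\dots,a_\mu$. Its proof uses a partial-fraction identity familiar from Kerov's transition measures [Kerov, 1993].

**Lemma 6.** *Let $0<\kappa\le1$ and $T\ge(18/\kappa)^4$. Let $\pi:\{1,\dots,\mu\}\to\{1,\dots,10\mu\}$ be injective, and suppose that $\pi(j+1)-\pi(j)>T$ for at least $\kappa\mu$ indices $j$. Put*

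$$w(i)=\sum_{l>i,\ \pi(l)<\pi(i)}\frac1{l-i}.$$

*Then $\sum_i\min\{w(i),\ln T\}\ge\kappa\mu\ln T/32$.*

*Proof.* We first prove an inequality for any injective $\psi:\{1,\dots,M\}\to\{1,\dots,10\mu\}$ with $M\le\mu$. Put

$$\lambda_j=\sum_{i<j,\ \psi(i)>\psi(j)}\frac1{j-i}\ +\sum_{l>j+1,\ \psi(l)<\psi(j+1)}\frac1{l-j-1}.$$

We claim that

$$\sum_{j:\ \psi(j)<\psi(j+1)}j\,\big(\psi(j+1)-\psi(j)\big)\exp(-\lambda_j)\le10\mu^2.\tag{2}$$

For a finite set $A$ of integers, expansion in partial fractions gives

$$\prod_{i\in A}\Big(1+\frac1{x-i}\Big)=1+\sum_{j\in A}\frac{y_j}{x-j},\qquad\text{where }y_j=\prod_{i\in A\setminus\{j\}}\Big(1+\frac1{j-i}\Big)\ge0.$$

Comparing the coefficients of $1/x$ at infinity yields $\sum_{j\in A}y_j=|A|$.

Take $A=\{i:\psi(i)\le\theta\}$, and suppose $\psi(j)\le\theta<\psi(j+1)$. Then $j\in A$ and $j+1\notin A$. Since $\prod_{i=1}^{j-1}(1+\frac1{j-i})=j$, we have

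$$y_j=j\prod_{1\le i<j,\ i\notin A}\Big(1+\frac1{j-i}\Big)^{-1}\prod_{l>j+1,\ l\in A}\Big(1+\frac1{l-j-1}\Big)^{-1}\ge j\exp(-\lambda_j).$$

The inequality holds because $i\notin A$ implies $\psi(i)>\psi(j)$, and $l\in A$ implies $\psi(l)<\psi(j+1)$. So the numbers $j\exp(-\lambda_j)$, over all such $j$, sum to at most $\mu$. Summing over $\theta=1,\dots,10\mu$ proves (2).

Call $i$ *heavy* if $w(i)>\ln T$, and *light* otherwise. If at least $\kappa\mu/32$ indices are heavy, we are done, so assume that fewer are.

Call an interval of indices *dense* if at least half of its members are heavy. A minimal family of dense intervals with the same union as all of them contains each index at most twice. This union is therefore at most four times as large as the set of heavy indices, and has fewer than $\kappa\mu/8$ members. Hence there is a set $J$ of at least $\kappa\mu/2$ indices $j$ such that $\pi(j+1)-\pi(j)>T$ and neither $j$ nor $j+1$ lies in a dense interval.

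Delete the heavy indices, renumber the others consecutively, and let $\psi$ be the resulting restriction of $\pi$. For $j\in J$, both $j$ and $j+1$ are light, and they receive consecutive numbers $j'$ and $j'+1$. More than half of any interval containing $j$ or $j+1$ is light. Their distances to other light indices therefore shrink by a factor of at most 2. It follows that $\lambda_{j'}\le2u_j$, where

$$u_j=w(j+1)+\sum_{\text{light }i<j,\ \pi(i)>\pi(j)}\frac1{j-i}.$$

Note also that $\sum_{j\in J}u_j\le2\sum_{\text{light }i}w(i)$.

Suppose that $x$ members of $J$ have $u_j\le(\ln T)/4$. Each contributes at least $j'\sqrt T$ to (2), and their distinct numbers $j'$ sum to at least $x^2/2$. Thus $x\le\sqrt{20}\,\mu\,T^{-1/4}\le\kappa\mu/4$. At least $\kappa\mu/4$ members of $J$ therefore have $u_j>(\ln T)/4$, which gives $\sum_{\text{light }i}w(i)\ge\kappa\mu\ln T/32$. □

*Proof of Theorem 4(ii).* We use the following result of Feige [1998]. Consider 3-CNF formulas in which each clause has three distinct variables and each variable occurs in five clauses. There is a constant $\gamma\in(0,1)$ such that it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

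Deleting clauses with pure literals preserves both cases and leaves at most five occurrences per variable. We may assume $\mu\ge20/\gamma$, since smaller instances can be solved directly. Apply the construction of Section 3, and put

$$T=\lceil(90/\gamma)^4\rceil\cdot\lceil\rho^{-1/3}\rceil.$$

**Long-range tests.** For $i\le\mu$ and $S\subseteq\{i+1,\dots,\mu\}$, the test $(i,S)$ consists of the two comparisons

$$\big\langle o_\beta;\ \{a_i\}\cup\{a_l:l\in S\}\big\rangle,\qquad\beta\in\{0,1\}.$$

Here $o_\beta$ assigns $\beta$ to each $a_l$ with $l\in S$, assigns 0 to the tokens of the clauses in $S$, and assigns 1 to everything else. If some $a_l$ with $l\in S$ precedes $a_i$ in a topological order of $h$, then $h$ fails the test. Indeed, by Lemma 1 the first such $a_l$ would prefer both values under the same parent assignment.

Every chain $N_\alpha$ passes the test. In Lemma 2, give count 0 to the variables before $a_i$, count 1 to $a_i$, count $1+2\beta$ to each $a_l$ with $l\in S$, and count 2 to all others. The count increases only at $a_i$, at the token after $a_i$, at $a_l$ when $\beta=1$, and at the token after $a_l$ when $\beta=0$. Each increase is by one, and each of these variables agrees with its predecessor in $o_\beta$.

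A *random* long-range test is drawn as follows. Choose $i$ uniformly. Choose $d-1$ independent offsets $x\in\{1,\dots,\mu\}$, where $x$ has probability $1/(xH)$ and $H=\sum_{x=1}^{\mu}1/x\le\log n$. Let $S$ contain those numbers $i+x$ that are at most $\mu$. Enforcing an order by links at all length scales follows Erdős *et al.* [1975].

**The distribution.** Let $z$ be a random outcome whose variables are independently 0 with probability $1/(10T)$. The distribution $\mathcal D$ returns each of the following with probability $1/4$:

- a uniform comparison from a uniformly chosen list or order test;
- $\mathrm{trade}(j,z)$ for a uniform clause $j$;
- $\mathrm{swap}(Y,z)$ for a uniform variable $Y$;
- a uniform comparison from a random long-range test.

All these comparisons have width at most $d$. If $\alpha$ satisfies $\varphi$, then $N_\alpha$ entails them all.

**The error bound.** Let $h$ be an acyclic net such that $\alpha_h$ falsifies at least $\gamma\mu$ clauses. We show that $\mathrm{err}(h)=\Omega(\rho\log(2/\rho))$. Write $\mathrm{pos}(Y)$ for the position of $Y$ in the fixed topological order of $h$.

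*Case 1: $h$ fails at least $\gamma\mu/30$ list and order tests.* There are at most $20\mu$ such tests, so $\mathrm{err}(h)\ge\gamma/4800$.

Assume from now on that Case 1 does not hold. Discard clause $j$ if $h$ fails a test of one of its variables, or if $j<\mu$ and $h$ fails the list test of $a_{j+1}$. Each failed test discards at most 15 clauses. By Lemma 4, there is a set $J_0$ of at least $\gamma\mu/2$ open clauses such that $b_j$ precedes $a_{j+1}$ for all $j\in J_0\setminus\{\mu\}$. Let

$$J=\{j\in J_0:\mathrm{pos}(b_j)-\mathrm{pos}(a_j)\le T\}.$$

*Case 2: $|J|\ge\gamma\mu/4$.* Every member of $C_j\setminus\{b_j\}$ lies after $a_j$ and before $b_j$. For $j\in J$ it thus lies at most $T-1$ positions after $a_j$. Consequently,

$$|C_j|\le T\text{ for all }j\in J,\quad\text{and each variable belongs to }C_j\text{ for at most }T\text{ indices }j\in J.\tag{3}$$

Let $\tau_j$ and $\sigma_Y$ be the probabilities that $h$ does not entail $\mathrm{trade}(j,z)$ and $\mathrm{swap}(Y,z)$, respectively. For $j\in J$ we have $|A_j|\le2+3T\le5T$, so $z$ is 1 on $A_j$ with probability at least $1/2$.

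Setting $a_j$ to 0 in the random outcome $z$ gives an outcome $z'$ distributed as $z$ conditioned on $z[a_j]=0$. So $h$ fails to entail $\mathrm{swap}(Y,z')$ with probability at most $10T\sigma_Y$. Lemma 5 and a union bound give

$$\tfrac12\le\tau_j+11T\sum_{Y\in C_j}\sigma_Y.$$

Summing over $j\in J$ and using (3), we obtain $|J|/2\le\sum_j\tau_j+11T^2\sum_Y\sigma_Y$. Since $n\le10\mu$,

$$\mathrm{err}(h)\ge\frac14\Big(\frac1\mu\sum_j\tau_j+\frac1n\sum_Y\sigma_Y\Big)\ge\frac{|J|}{880\,T^2\mu}\ge\frac{\gamma}{3520\,T^2}.$$

*Case 3: $|J|<\gamma\mu/4$.* Put $\pi(j)=\mathrm{pos}(a_j)$. Every $j<\mu$ in $J_0\setminus J$ has $\pi(j+1)-\pi(j)>T$, and there are at least $\gamma\mu/4-1\ge\gamma\mu/5$ such indices. So Lemma 6 applies with $\kappa=\gamma/5$.

Given $i$, one offset selects an index $l$ with $\pi(l)<\pi(i)$ with probability $w(i)/H$. Since $(d-1)/H\ge\rho/2$, the net fails the long-range test with probability at least

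$$1-\Big(1-\frac{w(i)}H\Big)^{d-1}\ge\frac14\min\{1,\rho\,w(i)\}\ge\frac14\min\Big\{\rho,\frac1{\ln T}\Big\}\cdot\min\{w(i),\ln T\}.$$

Averaging over $i$ and applying Lemma 6 gives

$$\mathrm{err}(h)\ge\frac{\gamma}{5120}\min\{\rho\ln T,\,1\}.$$

By the choice of $T$, we have $T^{-2}=\Omega(\rho^{2/3})$ and $\ln T\ge\frac13\ln(2/\rho)$. Also $\rho\log(2/\rho)=O(\rho^{2/3})$ on $(0,1]$. Hence, for a sufficiently small absolute constant $c_0$, all three cases give $\mathrm{err}(h)>c_0\,\rho\log(2/\rho)$.

**The reduction.** The distribution $\mathcal D$ can be sampled in polynomial time, up to an exponentially small statistical error. Run the supposed learner on it with $\delta=1/3$, stopping at its time bound. Accept exactly when it returns an acyclic net $h$ for which $\alpha_h$ falsifies fewer than $\gamma\mu$ clauses.

A satisfiable formula is accepted with probability at least $1/2$, by the error bound. A formula of the other kind is never accepted. Hence NP = RP. □

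The reduction reads only a topological order of $h$. The lower bound thus persists if the tables of $h$ are represented succinctly, for instance by circuits.

For fixed width, every constant error is attainable in polynomial time. The randomized exponential time hypothesis, used below, says that 3-SAT has no randomized subexponential-time algorithm.

**Corollary 3 (An Optimal Approximation Scheme).** *Fix $k\ge1$ and $d\ge2$. Given $\varepsilon\in(0,1)$, one can learn $\mathcal N_k$ with error $\varepsilon$ at width $d$, by acyclic CP-nets of in-degree $k+O(\varepsilon^{-1}\log(2/\varepsilon))$, in time*

$$2^{2^{O(\varepsilon^{-1}\log(2/\varepsilon))}}\cdot poly(n,\log(1/\delta)).$$

*Under the randomized exponential time hypothesis, the $O(\cdot)$ in the exponent cannot be replaced by $o(\cdot)$, whatever acyclic nets are returned.*

*Proof.* Let $r\ge3$ be least with $4r2^{-r}\le\varepsilon/4$, so that $2^r=O(\varepsilon^{-1}\log(2/\varepsilon))$. Draw a sample $\mathcal P$ of size (1), with $\xi=\varepsilon/2$ and $K$ as in Theorem 3.

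If $\log n\ge16r(2k+d)/\varepsilon$, then $fit$ has error at most $\varepsilon/2$ on the sample. Otherwise $n\le2^{O(r/\varepsilon)}$. In that case enumerate $\mathcal N_k$, deciding entailment by a search through all outcomes. This finds a net that entails the whole sample in time $2^{O(n^2)}|\mathcal P|$.

For the lower bound, take width two and $\varepsilon=c_0\,\rho\log(2/\rho)$ with $\rho=2/\log n$. Then $\varepsilon^{-1}\log(2/\varepsilon)=\Theta(\log n)$, so a faster scheme would run in time $2^{n^{o(1)}}$. The reductions from 3-SAT used for Theorem 4(ii) are polynomial, and would give a randomized subexponential-time algorithm for 3-SAT. □

Our learner uses more parents than the target. This is unavoidable, and the in-degree must grow polynomially in $1/\varepsilon$.

**Theorem 5 (The Price of Small In-Degree).** *There is an absolute constant $c_1>0$ such that the following holds for every fixed $K\ge1$. Unless NP = RP, no polynomial-time algorithm learns chains by $\mathcal N_K$ with error $c_1/K^2$ at width two.*

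*Proof.* Use the distribution above with $d=2$ and $T=\lceil40K/\gamma\rceil$. Let $h\in\mathcal N_K$ be such that $\alpha_h$ falsifies at least $\gamma\mu$ clauses. In Case 1 its error is at least $\gamma/4800$.

Otherwise take $J_0$ as before, and let $J=\{j\in J_0:|C_j|\le T\}$. Each member of $C_j\setminus\{b_j\}$ is a child of $a_j$, so $\sum_j(|C_j|-1)\le Kn\le10K\mu$. At most $10K\mu/T\le\gamma\mu/4$ clauses therefore have $|C_j|>T$, and $|J|\ge\gamma\mu/4$.

Each variable belongs to at most $K+1\le T$ of the sets $C_j$, so (3) holds. The calculation of Case 2 gives $\mathrm{err}(h)\ge\gamma/(3520\,T^2)=\Omega(1/K^2)$. The same reduction completes the proof. □

## 6 Conclusions

Accurate CP-nets can be learned from comparisons that are not transparent. For targets of any fixed positive in-degree, and assuming NP ≠ RP, the best polynomial-time error at width $d\ge2$ is $\Theta(\rho\log(2/\rho))$, where $\rho=\min\{1,d/\log n\}$. Chains are already as hard as any such class, both for prediction and for exact fitting. Small width and transparency are incomparable assumptions, so the algorithm of Dimopoulos *et al.* [2009] remains the one to use for transparent comparisons of large width.

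Several questions remain. At fixed width, the in-degree needed for error $\varepsilon$ lies between $\Omega(\varepsilon^{-1/2})$ and $O(\varepsilon^{-1}\log(2/\varepsilon))$, and its exact order is open. For unrestricted width our lower bound is a small constant, and we do not know the optimal one. Finally, our algorithm assumes binary variables and our lower bounds assume acyclic hypotheses. It would be interesting to know whether satisfiable cyclic CP-nets allow a smaller error.
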